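# Penalizing control problems for variational inequalities: a corrected theorem with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Neittaanmäki and Niemistö stated an existence and convergence theorem for a penalized control problem governed by a variational inequality. That theorem is false as stated: the penalized problem may have no solution, and when it has one the multipliers may be unbounded. Under the original hypotheses, with finite optimal value and bounded penalty parameter, we derive the remaining assertions from one elementary inequality, for almost minimizers as well as minimizers. The whole statement is recovered if the convex potential is everywhere finite, or if a large enough bound is imposed on the multiplier.

**Key words.** Optimal control, variational inequalities, penalization, Fenchel gap.

## 1. Introduction

Let $H$ and $U$ be real Hilbert spaces. We study the problem

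$$m=\inf\{g(y)+h(u)\;;\ u\in U,\ Ay+\partial\varphi(y)\ni Bu+f\}\tag{1.1}$$

under the hypotheses of [1]:

(i) $A:D(A)\subset H\to H$ is single valued and maximal monotone, and $\varphi:H\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous. With $J_\lambda=(I+\lambda A)^{-1}$ and some constant $C$, which we may take nonnegative,

$$\varphi(J_\lambda y)\le\varphi(y)+C\lambda\qquad\forall y\in H,\ \lambda>0.\tag{1.2}$$

(ii) Every subset of $D(A)$ on which $A$ is bounded is relatively compact in $H$.

(iii) $g:H\to\,]-\infty,+\infty]$ and $h:U\to\,]-\infty,+\infty]$ are convex and lower semicontinuous, with $g\ge c$ and $h(u)\ge\gamma|u|_U+c$ for some $\gamma>0$, $c\in\mathbf R$.

(iv) $B:U\to H$ is linear and continuous, and $f\in H$.

We assume $m<+\infty$, as is implicit in [1]. Let $\varphi^*$ be the conjugate of $\varphi$. The Fenchel gap

$$\Gamma(y,v)=\varphi(y)+\varphi^*(v)-(y,v)$$

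is nonnegative and vanishes exactly when $v\in\partial\varphi(y)$. By the definition of $\varphi^*$, for $y\in D(\varphi)$,

$$(v,z-y)\le\Gamma(y,v)+\varphi(z)-\varphi(y)\qquad\forall z\in H.\tag{1.3}$$

Call $(y,v,u)$ *admissible* if $y\in D(A)$ and $Ay=Bu-v+f$. The approximation used in [1], and attributed there to Barbu and Tiba [2], is

$$\min\Big\{E_\varepsilon(y,v,u):=g(y)+h(u)+\frac1\varepsilon\Gamma(y,v)\;;\ (y,v,u)\text{ admissible}\Big\}.\tag{1.4}$$

Its infimum is at most $m$. Theorem 1 of [1] makes four assertions, in which the subscript $w$ indicates the weak topology.

- **(P1)** Problem (1.4) has a solution $(y_\varepsilon,v_\varepsilon,u_\varepsilon)$ for each $\varepsilon>0$.
- **(P2)** These solutions form a compact subset of $H\times H_w\times U_w$.
- **(P3)** Their limit points as $\varepsilon\to0$ solve (1.1).
- **(P4)** $g(y_\varepsilon)+h(u_\varepsilon)\to m$ as $\varepsilon\to0$.

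In (P2) we read "compact" as "relatively compact", and we let $0<\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ arbitrary but fixed (see Remark 1). Limit points are taken along sequences.

**The theorem cannot be proved at full strength, because (P1) and the part of (P2) concerning $v_\varepsilon$ are false.** Counterexamples are given in Section 4. The argument of [1] takes $z=J_\lambda y$ in (1.3) and lets $\lambda\to0$ to bound $Ay$. But this choice gives only

$$-(v,A_\lambda y)\le C+\Gamma(y,v)/\lambda,\qquad A_\lambda=AJ_\lambda=\lambda^{-1}(I-J_\lambda),$$

and the last term of the inequality is lost there. The proof of the other assertions in [1] rests on the same step.

In Section 2 we prove all the other assertions under the original hypotheses, without bounding $Ay_\varepsilon$. In Section 3 we recover (P1)–(P4) when $\varphi$ is finite, or when a large enough bound on $v$ is added to (1.4).

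Besides elementary convex analysis, we use two basic facts about maximal monotone operators [5, Ch. II]. First, $J_\lambda$ is defined on all of $H$. Second,

$$z_n\to y\text{ strongly and }Az_n\text{ bounded}\quad\Longrightarrow\quad y\in D(A)\text{ and }Az_n\to Ay\text{ weakly}.\tag{1.5}$$

## 2. Convergence of the penalized problem

**Theorem 1.** *Assume (i)–(iv) and $m<+\infty$. For $0<\varepsilon\le\varepsilon_0$ let $(y_\varepsilon,v_\varepsilon,u_\varepsilon)$ be admissible with*

$$E_\varepsilon(y_\varepsilon,v_\varepsilon,u_\varepsilon)\le m+r_\varepsilon,\tag{2.1}$$

*where $r_\varepsilon$ is bounded and tends to $0$ with $\varepsilon$. Put $\tilde v_\varepsilon=Bu_\varepsilon+f-A_\varepsilon y_\varepsilon$. Then:*

*(a) The set $\{(y_\varepsilon,\tilde v_\varepsilon,u_\varepsilon)\}$ is relatively compact in $H\times H_w\times U_w$.*

*(b) If $y_\varepsilon\to y^*$ strongly and $u_\varepsilon\to u^*$ weakly along a sequence $\varepsilon\to0$, then $(y^*,u^*)$ solves (1.1). Along that sequence $\tilde v_\varepsilon$ converges weakly to $v^*=Bu^*+f-Ay^*\in\partial\varphi(y^*)$, and so does $v_\varepsilon$ if it is bounded.*

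*(c) $g(y_\varepsilon)+h(u_\varepsilon)\to m$ as $\varepsilon\to0$.*

Every solution of (1.4) satisfies (2.1) with $r_\varepsilon=0$. Triples within $\varepsilon$ of the infimum in (1.4) always exist, and satisfy (2.1) with $r_\varepsilon=\varepsilon$. So the theorem also shows that (1.1) has a solution and that the infimum in (1.4) tends to $m$.

**Proof.** *The inequality.* Let $y\in D(A)$ and $w\in H$ be such that $\delta=\Gamma(y,w-Ay)$ is finite. For $x\in D(\varphi)$, $s>0$ and $0<t\le1$ put

$$z=J_{st}\big(y+t(x-y)\big),\qquad\text{so that}\qquad y-z=t(y-x+sAz).\tag{2.2}$$

Using in turn the monotonicity of $A$, then (1.3), then (1.2) with the convexity of $\varphi$, we get

$$(Az-w,y-z)\le(Ay-w,y-z)\le\delta+\varphi(z)-\varphi(y)\le\delta+t\big(\varphi(x)-\varphi(y)\big)+Cst.$$

Divide by $t$, and use (2.2) and $2(Az-w,Az)\ge|Az|^2-|w|^2$. This gives

$$\frac s2|Az|^2+(Az-w,y-x)+\varphi(y)-\varphi(x)\le s\Big(C+\frac12|w|^2\Big)+\frac\delta t.\tag{2.3}$$

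*Compactness.* Put $w_\varepsilon=Bu_\varepsilon+f$ and $\delta_\varepsilon=\Gamma(y_\varepsilon,v_\varepsilon)$. By (2.1) and (iii), $u_\varepsilon$, $w_\varepsilon$ and $\delta_\varepsilon/\varepsilon$ are bounded. Inequality (2.3) with $x=y=y_\varepsilon$, $t=1$, $s=\lambda$ reads

$$|A_\lambda y_\varepsilon|^2\le|w_\varepsilon|^2+2C+2\delta_\varepsilon/\lambda.\tag{2.4}$$

For each $\lambda\in\,]0,1]$ the set $\{J_\lambda y_\varepsilon\}_\varepsilon$ is therefore relatively compact by (ii). Moreover $|y_\varepsilon-J_\lambda y_\varepsilon|=\lambda|A_\lambda y_\varepsilon|=O(\sqrt\lambda)$, uniformly in $\varepsilon$. Hence $\{y_\varepsilon\}$ is totally bounded. The choice $\lambda=\varepsilon$ in (2.4) bounds $\tilde v_\varepsilon$, and (a) follows.

*Passage to the limit.* Let $\varepsilon\to0$ along a sequence as in (b), so that $w_\varepsilon\to w^*=Bu^*+f$ weakly. Fix $x\in D(\varphi)$ and $s>0$. For $\varepsilon\le1$ define $z_\varepsilon$ by (2.2) with $y=y_\varepsilon$ and $t=\sqrt\varepsilon$. Then $\delta_\varepsilon/t\to0$.

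Since $\varphi(y_\varepsilon)$ is bounded below, (2.3) shows that $Az_\varepsilon$ is bounded. Thus $z_\varepsilon\to y^*$ by (2.2), and $Az_\varepsilon\to Ay^*$ weakly by (1.5). Dropping the first term of (2.3) and taking lower limits, we find

$$(Ay^*-w^*,y^*-x)+\varphi(y^*)-\varphi(x)\le s\Big(C+\frac12\sup_\varepsilon|w_\varepsilon|^2\Big).$$

As $s>0$ and $x\in D(\varphi)$ are arbitrary, $w^*-Ay^*\in\partial\varphi(y^*)$. So $(y^*,u^*)$ is feasible in (1.1), and weak lower semicontinuity and (2.1) give

$$m\le g(y^*)+h(u^*)\le\liminf\big(g(y_\varepsilon)+h(u_\varepsilon)\big)\le\limsup\big(g(y_\varepsilon)+h(u_\varepsilon)\big)\le m.$$

Hence $(y^*,u^*)$ is optimal. The claims on $\tilde v_\varepsilon$ and $v_\varepsilon$ follow from (1.5), applied to $J_\varepsilon y_\varepsilon=y_\varepsilon-\varepsilon A_\varepsilon y_\varepsilon$ and to $y_\varepsilon$ respectively. This proves (b). By (a), every sequence $\varepsilon\to0$ has a subsequence of the kind just considered, which proves (c). ∎

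## 3. Existence of solutions for problem (1.4)

The two false assertions become true once $v$ is bounded. We consider two ways of ensuring this.

(α) The function $\varphi$ is finite on $H$.

(β) The constraint $|v|\le R$ is added to (1.4), where $R\ge|Bu^*+f-Ay^*|$ for some solution $(y^*,u^*)$ of (1.1).

**Theorem 2.** *Assume (i)–(iv) and $m<+\infty$. In case (α), assertions (P1)–(P4) hold for problem (1.4). In case (β), they hold for the constrained problem.*

**Proof.** In both cases the infimum is at most $m$. Take any family of admissible triples, with $|v|\le R$ in case (β), on which $\varepsilon$ and $E_\varepsilon$ are bounded. The compactness step of Section 2 shows that $u$ and $\Gamma(y,v)$ are bounded and that $y$ stays in a compact set $Y$.

We claim that $v$ is bounded too. Only case (α) needs an argument. There $\varphi$ is continuous, being finite, convex and lower semicontinuous. So for some $\rho,L>0$ we have $|\varphi|\le L$ at all points within distance $\rho$ of $Y$. For $v\neq0$, inequality (1.3) with $z=y+\rho v/|v|$ gives

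$$\rho|v|\le\Gamma(y,v)+2L.$$

The family is therefore relatively compact in $H\times H_w\times U_w$.

In particular, for fixed $\varepsilon$, a minimizing sequence has a subsequence converging in that space. The limit is admissible by (1.5), and it satisfies $|v|\le R$ in case (β). Along this subsequence the scalar product $(y,v)$ converges, and the other terms of $E_\varepsilon$ are lower semicontinuous. The limit is thus a solution, which proves (P1).

Solutions satisfy $E_\varepsilon\le m$. So the compactness just established gives (P2), and Theorem 1 gives (P3) and (P4). ∎

## 4. Examples

In the three examples $U=\mathbf R$, $h(u)=|u|$, $B=0$ and $f=0$. The space $H$ is $L^2$ or $\ell^2$, and $\varphi$ is the indicator function of the cone $K$ of nonnegative elements. Then $\varphi^*$ is the indicator function of $-K$.

The operator $A$ is linear and maximal monotone, has a compact inverse, and satisfies $J_\lambda K\subset K$. Hence (i) holds with $C=0$, and (ii) and (iv) hold. In each example $g$ satisfies (iii), and $m\le g(0)<+\infty$.

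Admissibility means $v=-Ay$, and the best control is $u=0$. So (1.4) reduces to

$$\min\Big\{g(y)+\frac1\varepsilon(Ay,y)\;;\ y\in K\cap D(A),\ Ay\in K\Big\}.\tag{4.1}$$

With $\theta=\varepsilon/(1+\varepsilon)$ we shall use the identity

$$(a-b)^2+\frac{a^2}\varepsilon=\frac{(a-\theta b)^2}{\theta}+\frac{b^2}{1+\varepsilon}.\tag{4.2}$$

**Example 1.** *Assertion (P1) fails for every $\varepsilon>0$ in an elliptic obstacle problem.*

Let $H=L^2(-1,1)$ and $Ay=-y''$ on $D(A)=H^2\cap H_0^1$. The inclusion $J_\lambda K\subset K$ is the maximum principle. Put $d(x)=1-|x|$ and

$$g(y)=\int_{-1}^1(y'-d')^2\,dx\quad\text{if }y\in H_0^1,\qquad g(y)=+\infty\quad\text{otherwise}.$$

This function is convex, nonnegative and lower semicontinuous on $H$. By (4.2), the cost in (4.1) equals

$$\frac1\theta\int_{-1}^1(y'-\theta d')^2\,dx+\frac2{1+\varepsilon}.$$

It exceeds $2/(1+\varepsilon)$ for every $y\in D(A)$, since $\theta d\notin H^2$. On the other hand, the functions

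$$y_k(x)=\theta\big(\sqrt{1+k^{-2}}-\sqrt{x^2+k^{-2}}\big)$$

are smooth, nonnegative and concave, and vanish at $\pm1$. They are therefore feasible, and $y_k'\to\theta d'$ in $L^2$. So the infimum is $2/(1+\varepsilon)$ and is not attained.

**Example 2.** *Assertion (P1) can fail for every $\varepsilon>0$ even when $g$ is a continuous quadratic function.*

Let $H=L^2(0,1)$ and $Ay=y'$ on $D(A)=\{y\in H^1\,;\ y(0)=0\}$. Then $(Ay,y)=y(1)^2/2$, the inverse of $A$ is the compact Volterra operator, and

$$J_\lambda y(x)=\frac1\lambda\int_0^xe^{-(x-\xi)/\lambda}y(\xi)\,d\xi$$

preserves $K$. Take $g(y)=\frac12\int_0^1(y-1)^2dx$.

A feasible $y$ is nondecreasing, so $0\le y\le y(1)$. By (4.2) its cost is at least

$$\frac12\int_0^1\Big((y-1)^2+\frac{y^2}\varepsilon\Big)dx=\frac1{2\theta}\int_0^1(y-\theta)^2dx+\frac1{2(1+\varepsilon)}>\frac1{2(1+\varepsilon)}.$$

The last inequality is strict because $y$ is continuous and $y(0)=0$. The feasible functions $y_k(x)=\theta\min(kx,1)$ have costs tending to $1/(2(1+\varepsilon))$. Again the infimum is not attained.

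**Example 3.** *Problem (1.4) can have a unique solution for every $\varepsilon>0$ while $|v_\varepsilon|\to\infty$ as $\varepsilon\to0$. Thus (P2) fails even when (P1) holds.*

Let $H=\ell^2$ and $(Ay)_j=j^2y_j$, $j\ge1$, on the natural domain. On the closed convex set $S=\{y\in K\,;\ \sum jy_j\le1\}$ put $g(y)=-\sum y_j$, and put $g=+\infty$ elsewhere. The series converges uniformly on $S$, so $g$ is convex and lower semicontinuous. Also $g\ge-1$.

Since the harmonic series diverges, for each $\varepsilon>0$ there is $\mu\in\,]0,1[$ with $\frac\varepsilon2\sum(1/j-\mu)^+=1$. Define

$$(y_\varepsilon)_j=\frac{\varepsilon(1-\mu j)^+}{2j^2}.$$

This sequence has finite support and satisfies $\sum j(y_\varepsilon)_j=1$. For $y\in S\cap D(A)$, the cost in (4.1) is at least

$$\sum_j\Big(\frac{j^2y_j^2}\varepsilon-(1-\mu j)y_j\Big)-\mu,$$

with equality at $y=y_\varepsilon$. The $j$-th summand has its unique minimum over $y_j\ge0$ at $(y_\varepsilon)_j$. Hence $y_\varepsilon$ is the unique solution of (4.1).

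Now let $\varepsilon\le1$ and $N=\lfloor1/\varepsilon\rfloor$. Since $j(y_\varepsilon)_j\le\varepsilon/2$, the Cauchy–Schwarz inequality gives

$$\frac12\le\sum_{j>N}j(y_\varepsilon)_j\le\Big(\sum_{j>N}j^{-2}\Big)^{1/2}|Ay_\varepsilon|\le\frac{|v_\varepsilon|}{\sqrt N}.$$

So $|v_\varepsilon|\ge\frac12\lfloor1/\varepsilon\rfloor^{1/2}$, and $v_\varepsilon$ does not converge weakly along any sequence $\varepsilon\to0$.

**Remark 1.** An upper bound on $\varepsilon$ is needed in (P2), even in case (α). Keep $U,h,B,f$ as above and take $H=\mathbf R$, $A=I$, $\varphi(y)=y^2/2$, $g(y)=e^{-y}$. Then $y_\varepsilon$ minimizes $e^{-y}+2y^2/\varepsilon$, and it tends to $+\infty$ as $\varepsilon\to\infty$.

**Remark 2.** Condition (1.2) is Brezis's condition for the maximality of $A+\partial\varphi$ [5, Ch. II]. That theorem is not used here, but (2.4) with zero gap is a form of its a priori estimate. The test point (2.2) combines the resolvent test of [1] with Minty's device of moving a short way along a segment. Balancing a gap $\delta$ against a step $\lambda$ is the idea of Brøndsted and Rockafellar [6], and it also appears in Carlier's inequality (see [3]).

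The constraint in (β) is not new. It goes back at least to Bergounioux's work on the obstacle problem [4], and is imposed in [7, Section 3] to obtain solutions of a relaxed problem. Portinale and Stefanelli [8] prove convergence of gap penalizations for evolution problems. Their abstract lemma assumes equicoercivity and lower semicontinuity, whose counterparts are derived here from (2.3).

We know of no earlier counterexample to the theorem of [1], and of no earlier valid proof of Theorem 1 under (i)–(iv). Our comments on [1] concern the 1992 report, and we have not consulted [2].
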